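# Shattering Volumes, Uniform Convergence, and a Sharp Count of Shattered Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Ben-David, Cesa-Bianchi, and Haussler proved that means converge uniformly to expectations, up to an error proportional to $\gamma$, over any class of $[0,1]$-valued functions that shatters no large set with margin $\gamma$. The strongest known form of their theorem bounds the error on $n$ examples by $2\gamma+O(\sqrt{k/n})$ when no set of $k$ points is shattered. We prove a bound that needs no such hypothesis. Given a class and a distribution, let $\theta^k$ be the probability that $k$ random points are shattered with margin $\gamma$ around $k$ uniformly random thresholds. Then the expected error is at most
$$2\gamma+\sqrt{\theta^2+Ck/n}+1/\sqrt n,$$
where $C$ is an absolute constant. The known bound is the case $\theta=0$. We give a lower bound of the same form for all $k\le n$, $\gamma\le 1/4$, and $\theta\le 1/8$, and a converse inequality that holds for each class and distribution. The proof rests on a new counting lemma: a set of partial sign vectors of length $n$ with Rademacher average $a\ge\sqrt{Ck/n}$ shatters at least a fraction $(a^2-Ck/n)^{k/2}$ of all sets of $k$ coordinates. Applications include data-dependent bounds for agnostic learning and a sharp counting form of Elton's theorem.

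**Keywords:** Uniform laws of large numbers, scale-sensitive dimensions, Sauer's lemma, Rademacher averages, agnostic learning.

## 1 Introduction

A learner who selects a model by its performance on a sample needs that performance to be representative for all the models under consideration. The classical guarantees of this kind depend on the size of the largest set of inputs that the models can shatter. This measure ignores how many such sets there are.

Suppose, for example, that a family of models for predicting travel times is rigid on most journeys, but can fit arbitrary data on a few unusual ones. Its dimension is then infinite, although one expects the damage to be proportional to the frequency of the unusual journeys. If these form one fixed set, they can simply be discarded. In general no such set is available, since shattering is a property of tuples of inputs. One would like to know how much error a given *frequency of shattered tuples* can cause. In this paper we answer this question.

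Our starting point is the main theorem of Alon, Ben-David, Cesa-Bianchi, and Haussler [2]. It shows that finiteness of the $P_\gamma$-dimension, or fat-shattering dimension, of Kearns and Schapire [14] gives uniform convergence to within $24\gamma$. Bartlett and Long [6] reduced the constant, and Aiyer, Mansour, Moran, Shao, and Waknine [1] reached the optimal accuracy $2\gamma$. Colomboni, Esposito, and Paudice [9], using entropy bounds of Rudelson and Vershynin [20], obtained the optimal sample size at a coarser accuracy. Recently Alon, Hanneke, Moran, and Waknine [4] obtained the optimal accuracy and sample size together, and Zou [24] proved the corresponding bound for partial concept classes.

We replace the dimension by the expected volume $\theta^k$ of the set of thresholds around which $k$ random points are shattered. We show that accuracy $2\gamma+\theta+\epsilon$ is reached, with confidence $1-\delta$, after
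$$O\left(\frac{k}{\epsilon(\epsilon+\theta)}+\frac{1}{\epsilon^2}\ln\frac2\delta\right)$$
examples. When the dimension is less than $k$ we have $\theta=0$, and this is the theorem of [4]. The coefficients of $\gamma$ and $\theta$ in the accuracy are best possible. So is the first term of the sample size, which for fixed $\theta>0$ is only linear in $1/\epsilon$.

For a single distribution, Vapnik and Chervonenkis [23, 22] and Talagrand [21] showed that a failure of uniform convergence is always witnessed by the shattering of random samples. These are asymptotic statements. Our inequality gives a sharp finite-sample form of this principle, which also contains the optimal distribution-free bound.

The main step is a combinatorial lemma in the tradition of Sauer's lemma and its refinement by Pajor [19]. The results of [4, 24] deduce from a large Rademacher average that one large set is shattered. Our lemma determines how many sets of each size must be shattered.

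Throughout, function classes are nonempty and satisfy the usual measurability conditions. As in [2], it is enough that they be image admissible Suslin.

## 2 Uniform Glivenko-Cantelli classes and shattering volumes

Let $\mathcal F$ be a class of functions from $X$ into $[0,1]$, and let $\boldsymbol P$ be a distribution on $X$. We write $\boldsymbol P(f)$ for the expectation of $f$, and $\boldsymbol P_n(f)$ for its mean on $n$ independent draws from $\boldsymbol P$. Extending the terminology of [10, 2], we call $\mathcal F$ an *$\epsilon$-uniform Glivenko-Cantelli class over* a family $\mathcal P$ of distributions if
$$\lim_{n\to\infty}\sup_{\boldsymbol P\in\mathcal P}\Pr\Big\{\sup_{m\ge n}\sup_{f\in\mathcal F}|\boldsymbol P_m(f)-\boldsymbol P(f)|>\epsilon\Big\}=0 .$$
We omit $\epsilon$ if this holds for all $\epsilon>0$, and omit $\mathcal P$ if it consists of all distributions. The one-sample and two-sample errors are
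$$D_n(\mathcal F,\boldsymbol P)=\boldsymbol E\sup_{f\in\mathcal F}|\boldsymbol P_n(f)-\boldsymbol P(f)|,\qquad D'_n(\mathcal F,\boldsymbol P)=\boldsymbol E\sup_{f\in\mathcal F}\big(\boldsymbol P_n(f)-\boldsymbol P'_n(f)\big),$$
where $\boldsymbol P'_n$ is an independent copy of $\boldsymbol P_n$. The *Rademacher average* on a sequence $\boldsymbol x_n=(x_1,\dots,x_n)$ is
$$R(\mathcal F,\boldsymbol x_n)=\boldsymbol E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i)\in[0,1/2],$$
with $\sigma$ uniform on $\{\pm1\}^n$. Its expectation over a sample from $\boldsymbol P$ is denoted by $R_n(\mathcal F,\boldsymbol P)$. We drop arguments that are clear from the context.

We use the *bounded differences inequality* in the following standard forms [8, Chapters 3, 4, and 6]. Let $\phi$ be a function of $n$ independent variables that changes by at most $c$ when one variable is changed. Then $\operatorname{Var}\phi\le nc^2/4$ and $\Pr\{\phi>\boldsymbol E\phi+t\}\le \exp(-2t^2/(nc^2))$. Moreover, under any other joint law, whose relative entropy with respect to the original law is $J$, the mean of $\phi$ is at most $\boldsymbol E\phi+c\sqrt{nJ/2}$. All entropies use natural logarithms.

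**Lemma 2.1** *For all $\mathcal F$, $\boldsymbol P$, and $n$,*
$$D_n\le 2R_n+1/\sqrt n,\qquad D'_n\le 2D_n,\qquad |D'_n-2R_{2n}|\le\sqrt{2/n}.$$

**Proof.** By symmetrization, the suprema of $\boldsymbol P_n(f)-\boldsymbol P(f)$ and of its negative both have mean at most $2R_n$. Both have variance at most $1/(4n)$, which gives the first inequality. The second is the triangle inequality. For the third, note that $nD'_n=\boldsymbol E\sup_f\sum_{i\le 2n}\sigma'_if(x_i)$ for any signs $\sigma'$ that sum to zero and are independent of the sample. Uniform signs $\sigma$ can be made to sum to zero by $|\sum_i\sigma_i|/2$ flips. Each flip changes the supremum by at most 2, and $\boldsymbol E|\sum_i\sigma_i|\le\sqrt{2n}$. □

For $\gamma\ge0$, call $s\in[0,1]^k$ a *$\gamma$-witness* for $\boldsymbol x_k$ if for every $\sigma\in\{\pm1\}^k$ some $f\in\mathcal F$ satisfies
$$\sigma_i\big(f(x_i)-s_i\big)>\gamma\qquad(i=1,\dots,k). \tag{1}$$
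For $\gamma>0$, the dimension $P_\gamma\text{-dim}(\mathcal F)$ is the largest $k$ for which such $\boldsymbol x_k$ and $s$ exist when equality is allowed in (1). The dimension $V_\gamma\text{-dim}(\mathcal F)$ is defined likewise, with $s$ required to be constant. The theorem we improve, and its strongest known form, are as follows.

**Theorem 2.1 ([2, Theorem 2.2])** *If $P_\gamma\text{-dim}(\mathcal F)$ is finite, then $\mathcal F$ is a $(24\gamma)$-uniform Glivenko-Cantelli class. If $V_\gamma\text{-dim}(\mathcal F)$ is finite, the same holds with $48\gamma$. Finiteness of either dimension for all $\gamma>0$ is equivalent to $\mathcal F$ being a uniform Glivenko-Cantelli class.*

**Theorem 2.2 ([4], in the present normalization)** *If $P_\gamma\text{-dim}(\mathcal F)=d$, then for every $\boldsymbol P$ a sample of size $n=O((d+\ln(2/\delta))/\epsilon^2)$ gives $\sup_f|\boldsymbol P_n(f)-\boldsymbol P(f)|\le2\gamma+\epsilon$ with probability at least $1-\delta$.*

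The $\gamma$-witnesses for $\boldsymbol x_k$ form an open subset of $(\gamma,1-\gamma)^k$. Let $\mathrm{vol}_\gamma(\boldsymbol x_k)$ be its Lebesgue measure. We define the normalized *shattering volume* by
$$\theta_{k,\gamma}(\mathcal F,\boldsymbol P)=\big(\boldsymbol E\,\mathrm{vol}_\gamma(\boldsymbol x_k)\big)^{1/k},$$
where $x_1,\dots,x_k$ are drawn independently from $\boldsymbol P$. The empirical version $\theta_{k,\gamma}(\mathcal F,\boldsymbol x_n)$ is obtained by averaging instead over the $\binom nk$ subsequences of $\boldsymbol x_n$ of length $k$. Finally, let $p_{k,\gamma}(t)$ be the probability that the constant vector $(t,\dots,t)$ is a $\gamma$-witness for $k$ independent draws from $\boldsymbol P$.

Observe that $\theta_{k,\gamma}=0$ if $k>P_\gamma\text{-dim}(\mathcal F)$, and that $p_{k,\gamma}\equiv0$ if $k>V_\gamma\text{-dim}(\mathcal F)$. We can now state our main result.

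**Theorem 2.3** *There is an absolute constant $C$ such that the following holds for every class $\mathcal F$ of functions from $X$ into $[0,1]$.*

1. *Let $\boldsymbol P$ be any distribution, let $0\le\gamma<1/2$, and let $1\le k\le n$.*

   *(a) We have*
   $$2R_n(\mathcal F,\boldsymbol P)\le2\gamma+\sqrt{\theta_{k,\gamma}(\mathcal F,\boldsymbol P)^2+Ck/n}.$$
   *The same inequality relates $R(\mathcal F,\boldsymbol x_n)$ to $\theta_{k,\gamma}(\mathcal F,\boldsymbol x_n)$ for every sequence $\boldsymbol x_n$.*

   *(b) We have*
   $$2R_n(\mathcal F,\boldsymbol P)\le2\gamma+\int_\gamma^{1-\gamma}\sqrt{p_{k,\gamma}(t)^{2/k}+Ck/n}\;dt.$$

   *(c) Conversely, for every $m\ge1$,*
   $$\theta_{k,0}(\mathcal F,\boldsymbol P)^k\le\Pr\big\{\mathrm{Bin}\big(k,\,1-2R_m(\mathcal F,\boldsymbol P)\big)<m\big\}.$$

2. *For every nonempty family $\mathcal P$ of distributions, the limits*
   $$\Theta=\lim_{k\to\infty}\sup_{\boldsymbol P\in\mathcal P}\theta_{k,0}=\lim_{n\to\infty}\sup_{\boldsymbol P\in\mathcal P}2R_n=\lim_{n\to\infty}\sup_{\boldsymbol P\in\mathcal P}D'_n$$
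   *exist and are equal. The class $\mathcal F$ is $\epsilon$-uniform Glivenko-Cantelli over $\mathcal P$ for every $\epsilon>\Theta$ and for no $\epsilon<\Theta/2$. In particular, it is uniform Glivenko-Cantelli over $\mathcal P$ if and only if $\Theta=0$.*

By Lemma 2.1, part 1.a gives
$$D_n\le2\gamma+\sqrt{\theta_{k,\gamma}^2+Ck/n}+1/\sqrt n. \tag{2}$$
Taking $k=P_\gamma\text{-dim}(\mathcal F)+1$ and applying the bounded differences inequality recovers Theorem 2.2. Part 1.b gives the same conclusion for the smaller $V_\gamma$-dimension. The next result shows that (2) has the right form in all four parameters.

**Theorem 2.4** *There is an absolute constant $c>0$ with the following property. For all $0\le\gamma\le1/4$, $0\le\theta\le1/8$, and $1\le k\le n$, there are a countable class $\mathcal F$ and a distribution $\boldsymbol P$ with $\theta_{k,\gamma}(\mathcal F,\boldsymbol P)\le\theta$ and*
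$$D_n(\mathcal F,\boldsymbol P)\ge2\gamma+\sqrt{\theta^2+ck/n}+c/\sqrt n .$$

Both theorems are proved in Section 3. In the following two examples the $P_\gamma$- and $V_\gamma$-dimensions are infinite at every scale below $1/2$, so Theorems 2.1 and 2.2 give no bound. Let $\mathcal E$ denote the family of finite unions of subintervals of $[0,1]$ with rational endpoints.

**Example 2.1** Let $\boldsymbol P$ be uniform on $[0,1]$, let $0<\rho\le1$, and let $\varphi$ equal $1$ on $[0,\rho]$ and $2\gamma$ elsewhere. For $\mathcal F=\{\varphi 1_E:E\in\mathcal E\}$ we have $\theta_{k,\gamma}=(1-2\gamma)\rho$ for all $k$. Sets $E$ that avoid the sample and have measure close to one show that $D_n\ge\boldsymbol P(\varphi)=2\gamma+\theta_{k,\gamma}$. Thus (2) is asymptotically an equality for all $\gamma$ and $\rho$.

**Example 2.2** Let $\mathcal F$ consist of the indicators of closed down-sets in $[0,1]^2$. A set is shattered exactly when it is an antichain. Under any product distribution, $k$ random points form an antichain of size $k$ with probability at most $1/k!$. Hence $\theta_{k,0}\le e/k$, and (2) gives uniform convergence over all product distributions.

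The factor two between the thresholds in part 2 cannot be removed. Under the uniform distribution, the indicators of all sets in $\mathcal E$ have $D_n=1$, whereas the indicators of those of measure $1/2$ have $D_n=1/2$. Both classes shatter every finite set.

For a single distribution, the last assertion of part 2 is another form of Talagrand's criterion [21]. That criterion says that uniform convergence fails exactly when almost all finite samples from some set of positive measure are shattered at two fixed levels. Vapnik's theorems on nonfalsifiability [22] give related witnesses whose size is bounded below in terms of entropy.

## 3 Proof of the main theorem

We first pass from real-valued functions to partial sign vectors by drawing thresholds at random. We then prove the counting lemma, which takes most of the section, and finish with the converse and the lower bound.

Let $U$ be a finite set and let $G\subseteq\{-1,+1,*\}^U$. The class $G$ *shatters* $S\subseteq U$ if every vector in $\{\pm1\}^S$ is the restriction of a member of $G$. Let $N_j(G)$ be the number of ordered $j$-tuples of distinct elements that form a shattered set. Thus $N_0(G)$ is $1$ if $G$ is nonempty and $0$ otherwise. Fix $k\ge1$. For nonempty $G$ and $U$ put
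$$a(G)=\boldsymbol E_\sigma\max_{h\in G}\Big(\frac{2}{|U|}\,\big|\{i:h_i=\sigma_i\}\big|-1\Big),\qquad v(G)=N_k(G)^{1/k},\qquad\theta(G)=\frac{v(G)}{|U|}.$$
The quantity $a(G)$ is the generalized Rademacher average of [24].

Given $\mathcal F$, $\boldsymbol x_n$, $\gamma$, and $s\in[\gamma,1-\gamma]^n$, let $H_s$ consist of those $h\in\{-1,+1,*\}^n$ for which some $f\in\mathcal F$ satisfies $h_i(f(x_i)-s_i)>\gamma$ whenever $h_i\neq*$. Partial classes of this kind were used in [6, 15, 1].

**Lemma 3.1** *If $s$ is a random vector each of whose coordinates is uniform on $[\gamma,1-\gamma]$, then*
$$2R(\mathcal F,\boldsymbol x_n)\le2\gamma+(1-2\gamma)\,\boldsymbol E\,a(H_s).$$

**Proof.** For fixed $f$ and $\sigma$, the set of $s_i\in[\gamma,1-\gamma]$ satisfying (1) has length at least $\frac12+\sigma_i(f(x_i)-\frac12)-2\gamma$. Average over $i$, take the supremum over $f$, and average over $\sigma$. Since a supremum of expectations is at most the expectation of the supremum, we get
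$$\tfrac12+R(\mathcal F,\boldsymbol x_n)-2\gamma\le(1-2\gamma)\,\frac{1+\boldsymbol E\,a(H_s)}2 .$$
This rearranges to the claim. □

Our main combinatorial result is the following.

**Lemma 3.2** *There is an absolute constant $C\ge1$ such that, for all $k,n\ge1$ and all nonempty $H\subseteq\{-1,+1,*\}^n$,*
$$a(H)\le\sqrt{\theta(H)^2+C(k-1)/n}.$$

The case $\theta(H)=0$ is Zou's bound [24]. As the largest shattered set has at most $v(H)+k$ elements, that bound gives $a(H)=O(\sqrt{\theta(H)+k/n})$ in general. Lemma 3.2 replaces $O(\sqrt{\theta(H)})$ by $\theta(H)$, which is exact for subcubes as $n\to\infty$.

To prove the lemma, we reveal in random order whether the best $h\in H$ agrees with $\sigma$ at each coordinate. We predict these agreements from counts of shattered sets. If the predictions are often wrong, the counts fall quickly, and this cannot happen in a class that is extremal for the inequality. If they are mostly right, the revealed agreements carry little information about the other signs, and this limits $a(H)$.

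Several ingredients have precedents. The first inequality of the next lemma is the induction step of Pajor [19]. Counts or probabilities of shattered sets were used for prediction in [13, 3, 12]. Chaining with mutual information appears in [5], and Zou [24] chains conditional laws of the maximizer. Our predictions also play a role similar to that of the shrinking containers in [7].

For $w=(i,c)\in U\times\{\pm1\}$, let $G^w$ be the restriction of $\{h\in G:h_i=c\}$ to $U\setminus\{i\}$.

**Lemma 3.3** *For every $j\ge0$,*
$$\frac1{2|U|}\sum_wN_j(G^w)\le\frac12\Big(N_j(G)+\frac{N_{j+1}(G)}{|U|}\Big).$$
*Moreover, $N_{k+1}(G)\le v(G)N_k(G)$.*

**Proof.** A set shattered by $G^{(i,+1)}$ or by $G^{(i,-1)}$ is shattered by $G$. If it is shattered by both, then its union with $\{i\}$ is shattered by $G$. Hence $N_j(G^{(i,+1)})+N_j(G^{(i,-1)})$ is at most $N_j(G)$ plus the number of shattered $(j+1)$-tuples ending in $i$. Summing over $i$ proves the first claim.

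The Loomis-Whitney inequality [16] states that, for $T\subseteq U^{k+1}$, the number $|T|^k$ is at most the product of the sizes of the $k+1$ projections of $T$ that omit one coordinate. For the set of shattered $(k+1)$-tuples this gives $N_{k+1}^k\le N_k^{k+1}$. □

Fix a nonempty class $H$ on $[n]=\{1,\dots,n\}$ and an integer $1\le m\le n/2$. A *run* consists of a vector $h\in H$ and pairs $w_t=(i_t,c_t)$, $1\le t\le m$, with distinct indices $i_t$. Let $b_t=1$ if $h_{i_t}=c_t$, and $b_t=0$ otherwise. The *history* at time $t$ is $Y_t=(w_r,b_r)_{r\le t}$. Let $U_t=[n]\setminus\{i_1,\dots,i_t\}$, and let $\nu_t$ be the uniform distribution on $U_t\times\{\pm1\}$.

Put $H_0=H$. Let $H_t$ be $H_{t-1}^{w_t}$ if $b_t=1$, and the restriction of $H_{t-1}$ to $U_t$ otherwise. The class $H_t$ is determined by $Y_t$ and contains the restriction of $h$. Each $N_j(H_t)$ is nonincreasing in $t$. Write
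$$v_t=v(H_t),\qquad\theta_t=\theta(H_t)=\frac{v_t}{n-t},\qquad\Delta=1-\frac{v_m}{v_0},\qquad L=1+\ln\Big(1+\frac{2m}k\Big),$$
with $\Delta=1$ if $v_0=0$.

**Lemma 3.4** *There are functions $q_t:U_t\times\{\pm1\}\to[0,1]$, $0\le t<m$, with $q_t$ determined by $H$, $k$, $m$, and $Y_t$, such that every run satisfies*
$$\sum_{t=0}^{m-1}\Big[\nu_t(q_t)-\frac{1+\theta_t}2+2b_{t+1}\big(1-q_t(w_{t+1})\big)\Big]\le8k\Delta+3kL\cdot1\{\Delta\ge3/4\}. \tag{3}$$

**Proof.** Call a time $t\in\{0,\dots,m\}$ *early* if $v_t>v_0/4$, and *late* otherwise. The early times precede the late ones.

At an early time put $q_t(w)=N_k(H_t^w)/N_k(H_t)$. By Lemma 3.3, $\nu_t(q_t)\le(1+\theta_t)/2$. If $t+1$ is also early, the inequality $1-q\le\ln(1/q)$ gives
$$b_{t+1}\big(1-q_t(w_{t+1})\big)\le k\ln(v_t/v_{t+1}).$$
Hence, if $T$ is the last early time, the terms of (3) with $t<T$ add up to at most
$$2k\ln(v_0/v_T)\le2k(v_0-v_T)/v_T\le8k\Delta .$$
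If there is no late time, we are done. Otherwise $\Delta\ge3/4$, and the term $t=T$, if there is one, is at most 2.

At a late time put
$$y_t=v_t+\frac{kn}m,\qquad\Phi(G,y)=\sum_{j=0}^{k-1}N_j(G)\,y^{k-j},\qquad q_t(w)=\frac{\Phi(H_t^w,y_t)}{\Phi(H_t,y_t)}.$$
Since $N_k(H_t)\le y_t^k$, we have
$$\sum_{j=0}^{k-1}N_{j+1}(H_t)\,y_t^{k-j}=y_t\big(\Phi(H_t,y_t)-y_t^k+N_k(H_t)\big)\le y_t\,\Phi(H_t,y_t).$$
Lemma 3.3 therefore gives
$$\nu_t(q_t)\le\frac12\Big(1+\frac{y_t}{n-t}\Big)\le\frac{1+\theta_t}2+\frac km .$$
As $\Phi$ is increasing in $y$ and $y_{t+1}\le y_t$, we also have
$$b_{t+1}\big(1-q_t(w_{t+1})\big)\le\ln\frac{\Phi(H_t,y_t)}{\Phi(H_{t+1},y_{t+1})}.$$
These logarithms telescope, and
$$(kn/m)^k\le\Phi(H_t,y_t)\le(n+y_t)^k\le(2n+kn/m)^k .$$
So the late terms add up to at most $k+2k\ln(1+2m/k)$. Together with the term $t=T$, this is at most $3kL$. □

We now choose the run at random. Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $h=h(\sigma)\in H$ maximize the number of agreements with $\sigma$. Let $i_1,\dots,i_n$ be an independent, uniformly random ordering of $[n]$. For all $t\le n$ put $w_t=(i_t,\sigma_{i_t})$ and define $b_t$ as before. The pairs $(w_t,b_t)$ are exchangeable, and $\boldsymbol E\,b_t=(1+a(H))/2$. Let $w'=(i_n,c')$, where $c'$ is a further independent uniform sign. For $t<n$, the conditional law of $w'$ given $Y_t$ is $\nu_t$.

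For each $m\le n/2$, take the functions $q_t$ supplied by Lemma 3.4 for that $m$, and define
$$g_m=\frac1m\sum_{t<m}q_t,\qquad e_m=\boldsymbol E\,|b_n-g_m(w_n)|,\qquad B_m=\boldsymbol E\big[g_m(w_n)-g_m(w')\big],\qquad\kappa_m=\frac{4m}n\,e_m^{3/4}.$$
For $b\in\{0,1\}$ the map $q\mapsto|b-q|$ is affine on $[0,1]$. Exchangeability therefore gives
$$\frac1m\sum_{t<m}\boldsymbol E\,|b_{t+1}-q_t(w_{t+1})|=e_m,\qquad\frac1m\sum_{t<m}\boldsymbol E\big[q_t(w_{t+1})-\nu_t(q_t)\big]=B_m. \tag{4}$$
Note that $B_1=0$, because $q_0$ is not random.

**Lemma 3.5** *For $1\le m\le n/2$:*

1. *$\boldsymbol E\,a(H_m)\ge a(H)-\sqrt{2\kappa_m}$;*
2. *if $m$ is even and $u_m=e_m+e_{m/2}$, then*
$$B_m-B_{m/2}\le4\sqrt{m/n}\;u_m^{7/8}+4(m/n)\,u_m^{3/4}. \tag{5}$$

**Proof.** Let $J$ be the relative entropy, with respect to the uniform law, of the conditional law of $\sigma|_{U_m}$ given $Y_m$. Given only $w_1,\dots,w_m$, the vector $\sigma|_{U_m}$ is uniform. Thus $\boldsymbol EJ$ is the conditional mutual information between $\sigma$ and $(b_1,\dots,b_m)$ given $w_1,\dots,w_m$. Writing Ent for Shannon entropy, we get
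$$\boldsymbol EJ\le\mathrm{Ent}(b_1,\dots,b_m\mid w_1,\dots,w_m)\le\sum_{t<m}\mathrm{Ent}(b_{t+1}\mid Y_t,w_{t+1}).$$
If the less likely value of a bit $b$ has probability $p$, then $\mathrm{Ent}(b)\le p\ln(1/p)+p\le2p^{3/4}$. Also $p\le\boldsymbol E|b-q|$ for every constant $q\in[0,1]$. Applying this conditionally, and then using Jensen's inequality and (4), we obtain
$$\boldsymbol EJ\le2m\,e_m^{3/4}\le(n-m)\kappa_m. \tag{6}$$

For part 1, condition on $Y_m$, and let $\phi$ be the function of $\sigma|_{U_m}$ whose uniform average defines $a(H_m)$. Changing one sign changes $\phi$ by at most $2/(n-m)$. The bounded differences inequality gives
$$\boldsymbol E[\phi\mid Y_m]\le a(H_m)+\sqrt{2J/(n-m)}.$$
Since $H_m$ contains the restriction of $h$, we have $\phi\ge\frac2{n-m}\sum_{t>m}b_t-1$, and so $\boldsymbol E\phi\ge a(H)$. Part 1 now follows from (6).

For part 2, let $\mu$ be the conditional law of $w_n$ given $Y_m$. Given $Y_m$, the index $i_n$ is uniform on $U_m$ and independent of $\sigma$. By subadditivity of entropy, the relative entropy of $\mu$ with respect to $\nu_m$ is at most $J/(n-m)$. Relative entropy dominates the squared Hellinger distance, so
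$$\chi:=\sum_w\big(\sqrt{\mu(w)}-\sqrt{\nu_m(w)}\big)^2\le J/(n-m).$$
Let $g=g_m-g_{m/2}$. This function is determined by $Y_m$, and $|g|\le1$. The identity
$$\mu-\nu_m=2\sqrt\mu\,(\sqrt\mu-\sqrt{\nu_m})-(\sqrt\mu-\sqrt{\nu_m})^2$$
and the Cauchy-Schwarz inequality give $\mu(g)-\nu_m(g)\le2\sqrt{\chi\,\mu(g^2)}+\chi$. Now $\boldsymbol E\chi\le\kappa_m$ and $\boldsymbol E\,\mu(g^2)\le\boldsymbol E|g(w_n)|\le u_m$. Taking expectations gives $B_m-B_{m/2}\le2\sqrt{\kappa_mu_m}+\kappa_m$, which implies (5). □

The next lemma carries out the chaining. It uses only (5), the equality $B_1=0$, and the nonnegativity of $e_m$.

**Lemma 3.6** *Let $1/n\le d\le n/8$, let $K\ge1$, and put $\alpha_m=\min\{1,d/m\}^{3/4}$. Suppose that a real number $\eta$ satisfies*
$$\eta+e_m/2\le B_m+K\alpha_m \tag{7}$$
*for every power of two $m\le n/2$. Then $\eta\le C_1K\sqrt{d/n}$, where $C_1$ is an absolute constant.*

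**Proof.** We may assume $\eta>0$. In this proof $m$ ranges over the powers of two, starting from 1. Let $M$ be the largest one not exceeding $n(d/n)^{1/3}$. The assumptions on $d$ give $1\le M\le n/2$, and
$$\alpha_M\le2\sqrt{d/n},\qquad(m/n)^4\le\sqrt{d/n}\le\alpha_m\quad\text{for }m\le M. \tag{8}$$
Let $\ell$ be the least $m\le M$ with $B_m\ge\eta$, and let $\ell=M$ if there is none. In both cases $\eta\le B_\ell+K\alpha_M$, so it suffices to bound $B_\ell$. We may assume $\ell\ge2$.

By (7), $e_m\le2K\alpha_m$ for $m<\ell$. By Young's inequality, the right side of (5) is at most $u_m/4+O((m/n)^4)$. Since $B_{\ell/2}<\eta$, inequalities (7) and (8) give
$$e_\ell/2\le(e_\ell+e_{\ell/2})/4+O(K\alpha_\ell).$$
As $\alpha_{m/2}\le2\alpha_m$, it follows that $u_m=O(K\alpha_m)$ for all $2\le m\le\ell$. By (8), $(m/n)\alpha_m^{3/4}\le\sqrt{m/n}\,\alpha_m^{7/8}$. Summing (5) therefore yields
$$B_\ell\le O(K)\sum_m\sqrt{m/n}\;\min\{1,d/m\}^{21/32}=O\big(K\sqrt{d/n}\big).$$
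The last step holds because $21/32>1/2$, so the terms decay geometrically on both sides of $m=d$. □

**Proof of Lemma 3.2.** Let first $k=1$. At a coordinate that is not shattered, one of the two signs never occurs, so agreement has probability at most $1/2$. Hence $a(H)\le N_1(H)/n=\theta(H)$.

Now let $k\ge2$ and fix $n_0$. Let $\Lambda$ be the maximum of
$$\frac{|U|}k\Big(\max\{a(G),0\}^2-\theta(G)^2\Big)$$
over all nonempty classes $G$ on sets $U$ with $1\le|U|\le n_0$. There are finitely many such classes up to relabeling. It suffices to bound $\Lambda$ by an absolute constant, so assume $\Lambda\ge8$.

Let $H$, on $[n]$, attain the maximum. Write $a=a(H)$ and $\theta=\theta(H)$, so that $0\le\theta<a\le1$. Put
$$\xi=1-\frac{\theta^2}{a^2}=\frac{\Lambda k}{na^2},\qquad d=k\xi\le k .$$
Then
$$\sqrt{\frac dn}=\frac{\sqrt\Lambda\,k}{na}=\frac{a\xi}{\sqrt\Lambda}. \tag{9}$$
In particular $1/n\le d\le n/8$ and $k/a\le\sqrt{dn}$. We apply the random run to $H$. Fix $m\le n/2$ and put $\zeta=\xi+\sqrt{2\kappa_m}/a$.

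*Step 1: the counts fall slowly.* A set shattered by $H_t$ is shattered by $H$ and lies in $U_t$. A given $k$-set lies in $U_t$ with probability at most $(1-t/n)^k$. Hence $\boldsymbol E\theta_t^k\le\theta^k$, and since $k\ge2$,
$$\boldsymbol E\theta_t\le\theta,\qquad\boldsymbol E\theta_t^2\le\theta^2. \tag{10}$$
Let $V=\sqrt{\theta_m^2+2\xi a^2}$. Since $\Lambda k/(n-m)\le2\xi a^2$, the maximality of $\Lambda$ gives $a(H_m)\le V$. Thus $\boldsymbol EV\ge a-\sqrt{2\kappa_m}$ by Lemma 3.5, while $\boldsymbol EV^2\le(1+\xi)a^2$ by (10). Using also $V^2\ge2aV-a^2$, we obtain
$$\boldsymbol E(V-a)^2\le2\zeta a^2,\qquad\boldsymbol E\theta_m^2\ge(1-2\zeta)a^2. \tag{11}$$
Since $v_m\le v_0\le na$, we have
$$\Delta\le1-\frac{v_m^2}{(na)^2}=1-\Big(1-\frac mn\Big)^2\frac{\theta_m^2}{a^2}.$$
By (10) and (11) it follows that $\boldsymbol E\Delta\le2\zeta+2m/n$.

If $\Delta\ge3/4$, then $\theta_m\le\theta/2$. If in addition $\xi\le1/8$, this forces $V\le a/\sqrt2$ and hence $(V-a)^2\ge a^2/12$. By (11), $\Pr\{\Delta\ge3/4\}\le24\zeta$. This last bound is trivial if $\xi>1/8$.

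*Step 2: the predictions are accurate.* For $b\in\{0,1\}$ and $q\in[0,1]$,
$$b+|b-q|=q+2b(1-q).$$
Apply this to $b_{t+1}$ and $q_t(w_{t+1})$, average over $t<m$, and take expectations. By (3), (4), (10), and Step 1,
$$\frac{a-\theta}2+e_m\le B_m+\frac{16k}n+\frac{88\,L\,k\zeta}m. \tag{12}$$
Since $k/a\le\sqrt{dn}$ and $d\le k$, we have
$$\frac{k\zeta}m\le\frac dm+\sqrt{\frac{8d}m}\;e_m^{3/8},\qquad L\le1+\ln\Big(1+\frac{2m}d\Big).$$
For $m\ge d$, Young's inequality now bounds the last term of (12) by
$$\frac{e_m}2+O\Big(\frac{Ld}m+\Big(\frac{L^2d}m\Big)^{4/5}\Big)\le\frac{e_m}2+O\big((d/m)^{3/4}\big).$$
So (7) holds with $\eta=(a-\theta)/2-16k/n$ and an absolute constant $K\ge2$. For $m<d$ it holds as well, since $\eta\le1/2$, $e_m\le1$, and $B_m\ge-1$.

*Step 3: conclusion.* By Lemma 3.6 and (9),
$$\frac{a-\theta}2\le(C_1K+16)\sqrt{\frac dn}=(C_1K+16)\frac{a\xi}{\sqrt\Lambda}.$$
On the other hand, $a\xi=(a-\theta)(a+\theta)/a\le2(a-\theta)$. Hence $\Lambda\le16(C_1K+16)^2$, independently of $k$ and $n_0$. □

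We can now prove the main theorem.

**Proof of Theorem 2.3.** *Parts 1.a and 1.b.* For every $k\ge1$ and $A\ge0$, the function $p\mapsto\sqrt{p^{2/k}+A(k-1)}$ is increasing and concave. Also, $\theta(H_s)^k$ is at most the fraction of $k$-subsets of $[n]$ shattered by $H_s$. If the coordinates of $s$ are independent and uniform on $[\gamma,1-\gamma]$, the expectation of this fraction is $\theta_{k,\gamma}(\mathcal F,\boldsymbol x_n)^k/(1-2\gamma)^k$. Lemmas 3.1 and 3.2 and Jensen's inequality give
$$2R(\mathcal F,\boldsymbol x_n)\le2\gamma+\sqrt{\theta_{k,\gamma}(\mathcal F,\boldsymbol x_n)^2+C(1-2\gamma)^2(k-1)/n}. \tag{13}$$
Since $\boldsymbol E\,\theta_{k,\gamma}(\mathcal F,\boldsymbol x_n)^k=\theta_{k,\gamma}(\mathcal F,\boldsymbol P)^k$, a second use of Jensen's inequality completes part 1.a.

For part 1.b, apply Lemma 3.1 with $s=(t,\dots,t)$ and $t$ uniform. For fixed $t$, the fraction of shattered $k$-subsets has expectation $p_{k,\gamma}(t)$ over the sample. We conclude as before.

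*Part 1.c.* We may assume that $X$ is finite. Indeed, $\theta_{k,0}^k$ and $R_m$ are expectations of bounded functions of $k$ and $m$ independent points. Their values under the empirical distribution of a growing sample therefore converge in probability to their values under $\boldsymbol P$. We may also assume $2R_m<1$. Fix $\tau\in(2R_m,1)$.

Let $Q$ be the product of $\boldsymbol P$ and Lebesgue measure on $Z=X\times[0,1]$. Call a finite sequence $T$ of pairs $(x_i,s_i)\in Z$ *$0$-rich* if $(s_i)$ is a $0$-witness for $(x_i)$. The empty sequence is $0$-rich. Call $T$ *$(j+1)$-rich* if
$$Q\{z:Tz\text{ is }j\text{-rich}\}>\tau,$$
where $Tz$ denotes $T$ with $z$ appended. These properties are measurable by Fubini's theorem. By induction on $j$, every subsequence of a $j$-rich sequence is $j$-rich. In particular, a $(j+1)$-rich sequence is $j$-rich.

We claim that the empty sequence $T_0$ is not $m$-rich. Suppose that it is, and fix $\epsilon>0$. Draw $x_1,\dots,x_m$ from $\boldsymbol P$, together with uniform signs $\sigma_i$. We build $(m-i)$-rich sequences $T_i$ one step at a time. Let $S_i$ be the set of $s$ for which $T_{i-1}(x_i,s)$ is $(m-i)$-rich. Its expected Lebesgue measure exceeds $\tau$.

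- If $S_i$ is empty, skip the step and put $T_i=T_{i-1}$.
- Otherwise append $(x_i,s_i)$, where $s_i\in S_i$ is within $\epsilon$ of $\sup S_i$ if $\sigma_i=+1$, and within $\epsilon$ of $\inf S_i$ if $\sigma_i=-1$.

Since $T_m$ is $0$-rich, there is $f\in\mathcal F$ with $\sigma_if(x_i)>\sigma_is_i$ at every step that was not skipped. We make all these choices without looking at the signs of the skipped steps. Those steps then contribute zero to $\boldsymbol E\sum_i\sigma_if(x_i)$. At any other step, the conditional mean of $\sigma_is_i$ given $S_i$ is at least half the measure of $S_i$, less $\epsilon$. Hence $R_m\ge\tau/2-\epsilon$. For small $\epsilon$ this is a contradiction, which proves the claim.

Define the *depth* of a $0$-rich sequence as the largest $j$ for which it is $j$-rich. By the claim it lies in $\{0,\dots,m-1\}$, and it cannot increase when a pair is appended. Draw $z_1,\dots,z_k$ independently from $Q$. Call step $i$ a *drop* if $z_1\cdots z_i$ is not $0$-rich, or has smaller depth than $z_1\cdots z_{i-1}$. Given the past, each step is a drop with probability at least $1-\tau$. If $z_1\cdots z_k$ is $0$-rich, there were fewer than $m$ drops. Therefore
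$$\theta_{k,0}^k\le\Pr\{\mathrm{Bin}(k,1-\tau)<m\}.$$
Letting $\tau$ decrease to $2R_m$ proves part 1.c.

*Part 2.* Put $\Theta_k=\sup_{\mathcal P}\theta_{k,0}$ and $r_n=\sup_{\mathcal P}2R_n$. Part 1.a gives $\limsup_nr_n\le\inf_k\Theta_k$. Part 1.c gives $\Theta_k^k\le(k+1)^mr_m^{k-m}$ for $k>m$, and so $\limsup_k\Theta_k\le\inf_mr_m$. Thus both sequences converge to the same limit $\Theta$. By Lemma 2.1, so does $\sup_{\mathcal P}D'_n$.

If $\epsilon>\Theta$, there is $\tau>0$ such that $\sup_{\mathcal P}D_m\le\epsilon-\tau$ for all large $m$. For large $n$, the probability that the error exceeds $\epsilon$ at some $m\ge n$ is then at most $\sum_{m\ge n}\exp(-2m\tau^2)$, which tends to zero. Conversely, if $\mathcal F$ is $\epsilon$-uniform Glivenko-Cantelli over $\mathcal P$, then $\limsup_n\sup_{\mathcal P}D_n\le\epsilon$. Since $D'_n\le2D_n$, this gives $\Theta\le2\epsilon$. □

**Proof of Theorem 2.4.** Put
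$$\ell=\Big\lfloor\min\Big\{\frac k{64},\ \frac{k^2}{(64\theta)^2n}\Big\}\Big\rfloor,$$
where the second entry is infinite if $\theta=0$. We construct $\mathcal F$ and $\boldsymbol P$ with $\theta_{k,\gamma}\le\theta$ and
$$D_n\ge2\gamma+\theta+\frac1{128}\sqrt{\frac{\max\{\ell,1\}}n}. \tag{14}$$
This suffices, because $\sqrt{\theta^2+ck/n}-\theta\le\min\{\sqrt{ck/n},\,ck/(2\theta n)\}$.

We use one elementary estimate. Let $S$ be a sum of $n$ independent symmetric $\{0,\pm1\}$-valued variables, each nonzero with probability $p\ge1/n$. Then $\boldsymbol ES^2=np$ and $\boldsymbol ES^4\le4(np)^2$, so Hölder's inequality gives $\boldsymbol E|S|\ge\frac12\sqrt{np}$.

Suppose first that $\ell=0$. Let $x=(\varsigma,\omega)$ be uniform on $\{\pm1\}\times[0,1]$, and let $\mathcal F$ consist of the functions
$$(1+\varsigma)/16+(2\gamma+\theta)1_E(\omega),\qquad E\in\mathcal E.$$
Each coordinate of a $\gamma$-witness is confined to an interval of length $\theta$, so $\theta_{k,\gamma}\le\theta$. Taking for $E$ a set of small measure containing the sample, or its complement, gives $D_n\ge2\gamma+\theta+1/(32\sqrt n)$.

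Now let $\ell\ge1$ and put $\rho=\theta\,4^{-\ell/k}$. A point $x$ has independent uniform coordinates $j\in[\ell]$, $\varsigma\in\{\pm1\}$, $\omega\in[0,1]$, and $u_y\in[0,1/4]$ for each $y\in\{\pm1\}^\ell$. Let
$$g_y(x)=u_y+\frac{1+\varsigma y_j}{16},\qquad\mathcal F=\big\{g_y+(2\gamma+\rho)1_E(\omega):y\in\{\pm1\}^\ell,\ E\in\mathcal E\big\}.$$
These functions take values in $[0,1]$.

Given a sample, let $S_j$ be the sum of the signs $\varsigma$ of the points with first coordinate $j$. Choose $y_j$ to be the sign of $S_j$, and choose $E$ of small measure containing the sample. The $u$-coordinates are independent of this choice of $y$, so they contribute zero in expectation. Hence
$$D_n\ge2\gamma+\rho+\frac1{16n}\sum_j\boldsymbol E|S_j|\ge2\gamma+\rho+\frac1{32}\sqrt{\ell/n}.$$
By the choice of $\ell$, we have $\theta-\rho\le\frac32\theta\ell/k\le\frac3{128}\sqrt{\ell/n}$. This proves (14).

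It remains to bound the volume. Draw $x_1,\dots,x_k$ from $\boldsymbol P$ and $s$ uniformly from $[0,1]^k$. Call $i$ *free for $y$* if
$$g_y(x_i)+\gamma<s_i<g_y(x_i)+\gamma+\rho.$$
An index is free for a given $y$ with probability at most $\rho$. It is free for two given distinct vectors with probability at most $4\rho^2\le\rho^{4/3}$. Different indices behave independently. The sign patterns realized in (1) with a given $y$ lie in a subcube of $\{\pm1\}^k$ whose dimension is the number of indices free for $y$.

If $s$ is a $\gamma$-witness, these $2^\ell$ subcubes cover $\{\pm1\}^k$. The probability that one of them is the whole cube is at most $2^\ell\rho^k$. If none is, the largest covers at most half of the cube, so the two largest both have codimension at most $\ell+1$. In that case at least $k-4\ell\ge15k/16$ indices are free for both. This has probability at most
$$4^\ell\binom k{4\ell}\rho^{5k/4}\le2^{k/32}(16e)^{k/16}\,8^{-k/4}\rho^k\le\rho^k .$$
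Thus $\theta_{k,\gamma}^k\le(2^\ell+1)\rho^k\le\theta^k$. □

The main theorem translates into the sample size announced in the introduction.

**Theorem 3.1** *Suppose that $\theta_{k,\gamma}(\mathcal F,\boldsymbol P)\le\theta\le1$, and let $\epsilon,\delta\in(0,1)$. Then*
$$\Pr\Big\{\sup_{f\in\mathcal F}|\boldsymbol P_n(f)-\boldsymbol P(f)|>2\gamma+\theta+\epsilon\Big\}\le\delta$$
*whenever*
$$n\ge C_2\Big(\frac k{\epsilon(\epsilon+\theta)}+\frac1{\epsilon^2}\ln\frac2\delta\Big),$$
*where $C_2$ is an absolute constant.*

**Proof.** For large $C_2$ we have $n\ge k$, $\theta^2+Ck/n\le(\theta+\epsilon/3)^2$, and $1/\sqrt n\le\epsilon/3$. By (2), $D_n\le2\gamma+\theta+2\epsilon/3$. The bounded differences inequality bounds the probability in question by $\exp(-2n\epsilon^2/9)\le\delta$. □

Inequality (13) involves no sampling, and it has a geometric consequence. Elton [11] showed that vectors whose randomly signed sum is large contain a subset of proportional size that is equivalent to the unit basis of $\ell_1$; see [17] for sharper estimates. We can count the subsets of this kind.

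**Corollary 3.1** *Let $u_1,\dots,u_n$ lie in the unit ball of a real normed space, with $\boldsymbol E\|\sum_i\sigma_iu_i\|=\beta n$. Let $0<t<\beta$, put $\alpha=(\beta-t)/(1-t)$, and let $1\le k\le\alpha^2n/C$. Then at least a fraction $(\alpha^2-Ck/n)^{k/2}$ of the $k$-subsets $S$ of $[n]$ satisfy*
$$\Big\|\sum_{i\in S}c_iu_i\Big\|\ge t\sum_{i\in S}|c_i|\qquad\text{for all real }c_i .$$

**Proof.** Let $\mathcal F$ consist of the functions $i\mapsto(1+\psi(u_i))/2$, with $\psi$ in the dual unit ball, and let $\gamma=t/2$. On the sequence $(1,\dots,n)$ we have $2R=\beta$. If $S$ has a $\gamma$-witness, realize the signs of the $c_i$ and the opposite signs, and subtract. This gives the displayed inequality. Each witness set has volume at most $(1-t)^k$, so the claim follows from (13). □

The base $\alpha$ cannot be increased. To see this, take the unit basis of $\ell_1^n$ and shrink all but $\alpha n$ of its vectors to a length just below $t$.

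## 4 Applications to Learning

We consider the agnostic model used in [2]. Examples $(x,y)$ are drawn independently from a distribution $\boldsymbol P$ on $X\times[0,1]$, whose marginal on $X$ we denote by $\boldsymbol P_X$. The learner has a class $\mathcal H$ of hypotheses $h:X\to[0,1]$. The loss $\ell:[0,1]^2\to[0,1]$ is $\lambda$-Lipschitz in its first argument, and $\ell_h(x,y)=\ell(h(x),y)$. The absolute loss has $\lambda=1$ and the square loss has $\lambda=2$.

The first part of the next theorem is a guarantee determined by the training sample, in which $k$ and $\gamma$ may be chosen after seeing the data. The second part concerns empirical risk minimization. Neither requires any dimension of $\mathcal H$ to be finite.

**Theorem 4.1** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $1\le k\le n$ and $0\le\gamma<1/2$.*

1. *Every $h\in\mathcal H$ satisfies*
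$$\boldsymbol P(\ell_h)\le\boldsymbol P_n(\ell_h)+\lambda\Big(2\gamma+\sqrt{\theta_{k,\gamma}(\mathcal H,\boldsymbol x_n)^2+Ck/n}\Big)+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

2. *Every $\widehat h\in\mathcal H$ that minimizes the empirical loss to within $\tau\ge0$ satisfies*
$$\boldsymbol P(\ell_{\widehat h})\le\inf_{h\in\mathcal H}\boldsymbol P(\ell_h)+\tau+\lambda\Big(2\gamma+\sqrt{\theta_{k,\gamma}(\mathcal H,\boldsymbol P_X)^2+Ck/n}\Big)+\sqrt{\frac{2\ln(2/\delta)}n}.$$

**Proof.** Put $t=\sqrt{\ln(2/\delta)/(2n)}$. By the contraction principle (see [18]), applying a $\lambda$-Lipschitz map to each coordinate multiplies a Rademacher average by at most $\lambda$. So on every sample, the Rademacher average $\widehat R$ of the loss class $\{\ell_h\}$ is at most $\lambda R(\mathcal H,\boldsymbol x_n)$.

By symmetrization and the bounded differences inequality, each of the following fails with probability at most $\delta/2$:
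$$\sup_h\big(\boldsymbol P(\ell_h)-\boldsymbol P_n(\ell_h)\big)\le2\boldsymbol E\widehat R+t,\qquad\boldsymbol E\widehat R\le\widehat R+t,\qquad\inf_h\boldsymbol P_n(\ell_h)\le\inf_h\boldsymbol P(\ell_h)+t .$$
Part 1 follows from the first two and the empirical form of Theorem 2.3, part 1.a. Part 2 follows from the first, the third, and the distributional form. □

In particular, suppose that the input distribution belongs to a family $\mathcal P$, and let $\Theta$ be the limit in Theorem 2.3 for $\mathcal H$ and $\mathcal P$. Then empirical risk minimization learns $\mathcal H$ to every accuracy greater than $\lambda\Theta$, uniformly over $\mathcal P$.

For the absolute loss, the leading terms in part 2 are exact. Take the class of Example 2.1 and let all labels be zero. Then there are hypotheses with empirical loss zero whose expected loss is arbitrarily close to $2\gamma+\theta_{k,\gamma}$.

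## 5 Conclusions and open problems

We have shown that the scale-sensitive uniform convergence theorem of [2], in the optimal form of [4], is the case $\theta=0$ of an inequality valid for every class and every distribution. Shattered $k$-tuples of expected witness volume $\theta^k$ cost at most $\theta$ in limiting accuracy. In the worst case, they combine with the sampling error as $\sqrt{\theta^2+Ck/n}$.

We have not tried to optimize $C$. Its best value in Lemma 3.2 would be of interest already for total classes with $\theta(H)=0$.

The optimality in Theorem 2.4 is a worst-case statement. For an individual class and distribution, Theorem 2.3 identifies the limit of $2R_n$ exactly, but parts 1.a and 1.c do not determine how fast it is approached. We do not know to what extent the whole sequence $(\theta_{k,0})_{k\ge1}$ determines this rate.

## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

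[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of the 62nd Annual Symposium on Foundations of Computer Science*, pages 658–671, 2021.

[4] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[5] A.R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *Advances in Neural Information Processing Systems 31*, 2018.

[6] P.L. Bartlett and P.M. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *Journal of Computer and System Sciences*, 56(2):174–190, 1998.

[7] E. Blais and C. Seth. Testing graph properties with the container method. In *Proceedings of the 64th Annual Symposium on Foundations of Computer Science*, 2023.

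[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] R. Colomboni, E. Esposito, and A. Paudice. An improved uniform convergence bound with fat-shattering dimension. *Information Processing Letters*, 188, 2025.

[10] R.M. Dudley, E. Giné, and J. Zinn. Uniform and universal Glivenko-Cantelli classes. *Journal of Theoretical Probability*, 4:485–510, 1991.

[11] J. Elton. Sign-embeddings of $\ell_1^n$. *Transactions of the American Mathematical Society*, 279:113–124, 1983.

[12] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. In *Advances in Neural Information Processing Systems 36*, 2023.

[13] S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587, 2012.

[14] M. Kearns and R.E. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48(3):464–497, 1994.

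[15] P.M. Long. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, 2001.

[16] L.H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55:961–962, 1949.

[17] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

[18] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[19] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[20] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164:603–648, 2006.

[21] M. Talagrand. The Glivenko-Cantelli problem. *The Annals of Probability*, 15:837–870, 1987.

[22] V.N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

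[23] V.N. Vapnik and A.Y. Chervonenkis. Necessary and sufficient conditions for uniform convergence of means to mathematical expectations. *Theory of Probability and its Applications*, 26(3):532–553, 1981.

[24] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
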